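# How Many Values Must an Instrument Take? Minimax Endogeneity Tests in Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the additive control function model with a continuous $d$-dimensional regressor when the instrument and the exogenous covariates take finitely many values. For every first stage that satisfies a rank condition we find, up to constants, the minimax rates for testing endogeneity and for estimating the structural function. We assume known integer Sobolev smoothness $\beta>d/2$, moment and tail bounds, and a first-stage error density that is bounded below on a large cube. Distances are measured in $L_2$ on a smaller cube, modulo constants. Both rates depend on how closely the first-stage contrasts fit a lattice, and both are attained without knowledge of the first stage. For a scalar regressor without covariates, the ordinary nonparametric testing rate is attained for almost every first stage if the instrument has at least seven values, and for none if it has fewer. For estimation the corresponding number is five. A wild bootstrap holds the asymptotic level uniformly, even at unidentified first stages, although the test statistic need not be asymptotically normal.

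*Key words:* Additive Models; Control Functions; Discrete Instruments; Minimax Testing; Wild Bootstrap.

*Journal of Economic Literature Classification:* C12, C14, C26

# 1 Introduction

Control functions turn an endogeneity problem into an additive regression. In the model of Newey, Powell and Vella (1999), the mean response is the sum of a structural function of the regressor $X$ and a control function of the first-stage error $e$. Mammen and Sperlich (2010) proposed to check endogeneity by testing the second component for significance. They use its estimated $L_2$-norm, with critical values from the wild bootstrap.

Their theory, like the smooth backfitting theory of Mammen, Linton and Nielsen (1999) on which it rests, needs a joint density for the arguments of the components. However, many instruments are discrete, such as the arm of an experiment or a quarter of birth. Then $(X,e)$ lies on finitely many parallel planes. This is an extreme case of the dependent and sparse designs that motivate their work, and it raises the question of how well the two components can still be separated.

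This paper answers the question in the minimax sense, under the assumptions of Appendix A. Let $d$ be the dimension of $X$, let $\beta>d/2$ be the known integer smoothness, and let $D$ be the number of first-stage contrasts minus $d$. In a linear model, $D$ would count the overidentifying restrictions.

- (a) For each first stage of full rank, the rates for testing and for estimation are given by one explicit formula. They are attained with an estimated first stage and an unknown design density.
- (b) For almost every first stage, the testing rate is $n^{-\beta/(2\beta+2d/D)}$ up to logarithms if $1\le D\le4$. It is the ordinary rate $n^{-2\beta/(4\beta+d)}$ if $D\ge5$. No first stage permits the ordinary rate if $D\le4$. For estimation the transition lies between $D=2$ and $D=3$.
- (c) The wild bootstrap is uniformly valid whether or not the components are identified. For $1\le D\le3$ the normal approximation fails at first stages with the best possible rate.

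The closest earlier work concerns identification. Torgovitsky (2015) and D'Haultfœuille and Février (2015) showed that discrete instruments can identify triangular models with scalar, monotone disturbances. The idea that three instrument values can generate dense orbits, and so identify the model, is due to the latter authors. Ishihara (2019) gives bounds for binary instruments, and Newey and Stouli (2021) obtain identification by restricting functional forms. Torgovitsky (2017) estimates a parametric structural function. We know of no nonparametric rates for the control function model with a finitely valued instrument. The tests of Blundell and Horowitz (2007) and Breunig and Chen (2024) use mean independence of the structural error from the instrument, which here gives only finitely many restrictions.

Two of our tools come from inverse problems. Diophantine approximation determines the rates in boxcar deconvolution, see Johnstone and Raimondo (2004) and, for several channels, De Canditiis and Pensky (2006). The sums of inverse second and fourth powers in our formula are familiar from Gaussian sequence models, see Donoho, Liu and MacGibbon (1990) and Laurent, Loubes and Marteau (2012). In our problem the functions are not periodic, the design is random and the operator is unknown. The main steps are to isolate a periodic part that carries all of the ill-posedness, and to show that its small divisors can be estimated accurately enough.

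Section 2 constructs the estimators and Section 3 the test. Section 4 evaluates the rates and Section 5 concludes. The appendices contain the assumptions and proofs.

# 2 Estimating the Components with a Discrete Instrument

Let $X\in\mathbb R^d$, let $W\in\{0,\dots,K\}$ be the instrument and let $Z\in\{1,\dots,J\}$ be an exogenous covariate. The case without covariates is $J=1$. We observe $n$ independent copies of $(Y,X,W,Z)$, where

$$Y=m(X,Z)+\lambda(e)+u,\qquad E[u\mid X,W,Z]=0,\tag{1}$$

$$X=g_{WZ}+e,\qquad E[e\mid W,Z]=0.\tag{2}$$

The structural error is $\lambda(e)+u$. The regression function in cell $(w,z)$ is

$$r_{wz}(x)=E[Y\mid X=x,W=w,Z=z]=m(x,z)+\lambda(x-g_{wz}).\tag{3}$$

Enumerate the $k=KJ$ cells with $w\ge1$ as $(w_l,z_l)$ and define the contrasts $b_l=g_{w_lz_l}-g_{0z_l}$. The rank condition is that $\Gamma=(b_1,\dots,b_d)$ is invertible. Put

$$D=k-d,\qquad \Theta=(\theta_1,\dots,\theta_D)=\Gamma^{-1}(b_{d+1},\dots,b_k).$$

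For $q\in\mathbb Z^d$ let

$$\zeta_{ql}=\exp(2\pi\mathrm i\,q^T\theta_l)-1,\qquad s_q^2=\sum_{l=1}^D|\zeta_{ql}|^2 .$$

Write $|\cdot|$ for the maximum norm of a vector and set $1/0=\infty$. For $\nu\in\{2,4\}$ define

$$V_\nu(Q)=\Big(\sum_{0<|q|\le Q}s_q^{-\nu}\Big)^{1/\nu},\qquad Q_\nu(g)=\min\{Q\in\mathbb N:\ Q^\beta V_\nu(Q)\ge\sqrt n\},\qquad \rho_\nu(g)=Q_\nu(g)^{-\beta}.\tag{4}$$

We will show that $\rho_2$ is the rate of estimation and $\rho_4$ the rate of testing. They tend to zero if and only if $s_q>0$ for all $q\ne0$.

Appendix A fixes a set $\mathcal G_L$ of first stages, centered cubes $B\subset B_1$, and the class $\mathcal M(g)$ of models with first stage $g$. We write $\|f\|_\circ$ for the $L_2$-distance of $f$ from the constants, on $B$ for control functions and on $B\times\{1,\dots,J\}$ for structural functions. The vector $r=(r_{wz})$ belongs to $\mathcal H=L_2(B_1)^{(K+1)J}$.

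We first recover $\lambda$ from $r$ when $g$ is given. The structural function cancels in the differences

$$\Delta_lr(t):=(r_{0z_l}-r_{w_lz_l})(t+g_{w_lz_l})=\lambda(t+b_l)-\lambda(t).$$

Here and below, the expression after ":=" defines an operator on all of $\mathcal H$, and the next equality holds under (3). For $j\in\mathbb Z^d$ fix a shortest lattice path from $0$ to $j$. Adding signed translates of $\Delta_1r,\dots,\Delta_dr$ along this path defines $\Delta^jr(t)$, which equals $\lambda(t+\Gamma j)-\lambda(t)$ under (3).

Choose a smooth $\chi_0$, supported in $[-1,1]^d$, with $\sum_j\chi_0(\cdot+j)=1$. Let $\chi=\chi_0(\Gamma^{-1}\cdot)$. The function

$$\varphi(t)=\sum_{j\in\mathbb Z^d}\chi(t+\Gamma j)\lambda(t+\Gamma j)$$

is periodic with period cell $F=\Gamma[0,1)^d$. The remainder $\lambda-\varphi$ can be recovered stably, and so can the increments of $\varphi$:

$$Ur(t):=-\sum_j\chi(t+\Gamma j)\Delta^jr(t)=\lambda(t)-\varphi(t),\qquad t\in2B,\tag{5}$$

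$$M_lr(t):=\Delta_{d+l}r(t)-Ur(t+b_{d+l})+Ur(t)=\varphi(t+b_{d+l})-\varphi(t),\qquad t\in F.\tag{6}$$

Let $\psi_q(t)=\exp(2\pi\mathrm i\,q^T\Gamma^{-1}t)$ and $\langle f,\psi_q\rangle_F=\operatorname{vol}(F)^{-1}\int_Ff\bar\psi_q$. Let $\Pi_Q$ be the orthogonal projection in $L_2(2B)$ onto the functions that are polynomials of degree less than $\beta$ on each of $Q^d$ equal subcubes. With $Q=Q_\nu(g)$, define $\Lambda_\nu:\mathcal H\to L_2(2B)$ by

$$\Lambda_\nu r=\Pi_QUr+\sum_{0<|q|<Q}s_q^{-2}\sum_{l=1}^D\bar\zeta_{ql}\langle M_lr,\psi_q\rangle_F\,\psi_q.\tag{7}$$

This function is real valued. By (4), none of the divisors in (7) is zero.

We now replace $g$ and $r$ by estimates. Let $\hat g$ consist of the cell means of $X$, and let $\hat\Lambda_\nu$ be (7) computed from $\hat g$, with cutoff $\hat Q_\nu=Q_\nu(\hat g)$. If a cell is empty or $\hat g\notin\mathcal G_{2L}$, set $\hat\Lambda_\nu$ and the estimators $\hat\lambda,\hat m$ below to zero.

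Divide $B_1$ into cubes of side $h$, where $h^{-d}\asymp n^\tau$ for a fixed $\tau\in(d/(2\beta),1)$. Split the sample into halves $I_1,I_2$. In each half, cell and cube, fit a polynomial of degree less than $\beta$ by least squares. This gives $\hat r^1,\hat r^2\in\mathcal H$, with average $\hat r$. Put

$$\hat\lambda=\hat\Lambda_2\hat r,\qquad \hat m(x,z)=\Pi_{\hat Q_2}\hat r_{0z}(x)-\hat\lambda(x-\hat g_{0z}),\quad x\in B.$$

**Theorem 2.1.** *Assume (A1)–(A4).*

*(i) For every $\epsilon>0$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $g\in\mathcal G_L$,*

$$\sup_{\mathcal M(g)}P\big(\|\hat m-m\|_\circ+\|\hat\lambda-\lambda\|_\circ>C\rho_2(g)\big)\le\epsilon .$$

*(ii) There is $c>0$ such that, for all $n$, all $g\in\mathcal G_L$ and every estimator $\tilde m$,*

$$\sup_{\mathcal M(g)}P\big(\|\tilde m-m\|_\circ\ge c\rho_2(g)\big)\ge1/5 .$$

*The same bound holds for estimators of $\lambda$.*

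# 3 Testing for Endogeneity

The hypothesis of exogeneity is

$$H_0:\quad\lambda\text{ is constant}.$$

Let $Ar$ be the restriction of $\hat\Lambda_4r$ to $B$, minus its average over $B$. Our statistic is

$$S_n=\int_B(A\hat r^1)(t)\,(A\hat r^2)(t)\,dt.\tag{8}$$

This is a split-sample counterpart of the statistic (9) of Mammen and Sperlich (2010).

Critical values come from the wild bootstrap, as in Härdle and Mammen (1993). For $i\in I_s$ with $X_i\in B_1$ let

$$\hat u_i=Y_i-\hat r^s_{W_iZ_i}(X_i),\qquad Y_i^*=\hat u_i\eta_i.$$

The $\eta_i$ are i.i.d. and independent of the data, with mean zero, variance one and a finite third absolute moment. Let $S_n^*$ be (8) computed from the $Y_i^*$, and let $c_\alpha^*$ be its $(1-\alpha)$-quantile under the bootstrap law $P^*$. The test rejects if $S_n>c_\alpha^*$.

**Theorem 3.1.** *Assume (A1)–(A4) and let $0<\alpha<1$. Let $\mathcal D$ denote the design $(X_i,W_i,Z_i)_{i\le n}$. Uniformly over $g\in\mathcal G_L$ and the models in $\mathcal M(g)$ that satisfy $H_0$,*

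$$E\sup_t\big|P^*(S_n^*\le t)-P(S_n\le t\mid\mathcal D)\big|\to0\qquad\text{and}\qquad P(S_n>c_\alpha^*)\le\alpha+o(1).$$

No condition is placed on the $s_q$, so the theorem includes first stages at which $m$ is not identified. Our main result describes the power.

**Theorem 3.2.** *Assume (A1)–(A4). For all $\alpha,\epsilon\in(0,1)$ there are $c,C>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $g\in\mathcal G_L$.*

*(i) $P(S_n>c_\alpha^*)\ge1-\epsilon$ for every model in $\mathcal M(g)$ with $\|\lambda\|_\circ\ge C\rho_4(g)$.*

*(ii) Every test of level $\alpha$ on the null models in $\mathcal M(g)$ has power at most $\alpha+\epsilon$ against some model in $\mathcal M(g)$ with $\|\lambda\|_\circ\ge c\rho_4(g)$.*

The lower bounds in Theorems 2.1 and 3.2 hold even if $g$ is known, the law of $(W,Z,e)$ is any known admissible law, and $u$ is standard normal and independent of $(W,Z,e)$. In particular, full independence between the instrument and the errors does not improve the rates.

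# 4 A Study of the Rates

## 4.1 The number of instrument values

If $D=0$, then $\rho_2=\rho_4=1$. For $D\ge1$ and $n\ge2$ define

$$\rho_\nu^*=\begin{cases}n^{-\beta/(2\beta+2d/D)},&D<\nu,\\[2pt] \big(n/(\log n)^{2/\nu}\big)^{-\beta/(2\beta+2d/\nu)},&D=\nu,\\[2pt] n^{-\beta/(2\beta+2d/\nu)},&D>\nu.\end{cases}$$

The last line gives the ordinary rates for estimating ($\nu=2$) and testing ($\nu=4$) a directly observed regression function, see Stone (1982) and Ingster and Suslina (2003).

The rates (4) depend on $g$ only through $\Theta$ modulo one. The matrix $\Theta$ is called *badly approximable* if $\inf_{q\ne0}|q|^{d/D}s_q>0$. For $d=1$ an example is $\theta_l=2^{l/(D+1)}$, see Schmidt (1980).

**Theorem 4.1.** *Let $D\ge1$, $\nu\in\{2,4\}$ and $n\ge2$. The constants $c,C$ below depend only on $d,D,\beta$, and $C_\Theta$ also depends on $\Theta$.*

*(i) For every $\Theta$, $\rho_\nu\ge c\rho_\nu^*$.*

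*(ii) For every $T\ge1$, the set of $\Theta\in[0,1]^{d\times D}$ with $\rho_\nu>T\rho_\nu^*$ has Lebesgue measure at most $C/T$.*

*(iii) If $\Theta$ is badly approximable, then $\rho_\nu\le C_\Theta\rho_\nu^*$ for all $n$.*

*(iv) For almost every $\Theta$, $\rho_\nu\le C_\Theta(\log n)^2\rho_\nu^*$ for all $n$. If $D>\nu$, this holds without the logarithm.*

| Instrument values | Estimation | Testing |
|---|---|---|
| 2 | no uniform consistency | no uniform consistency |
| 3 | $n^{-1/3}$ | $n^{-1/3}$ |
| 4 | $(n/\log n)^{-2/5}$ | $n^{-2/5}$ |
| 5 | $n^{-2/5}$ | $n^{-3/7}$ |
| 6 | $n^{-2/5}$ | $(n/\sqrt{\log n})^{-4/9}$ |
| 7 or more | $n^{-2/5}$ | $n^{-4/9}$ |

Table 1: The best possible rates for $d=J=1$ and $\beta=2$. They are typical in the sense of Theorem 4.1(ii) and (iv).

The thresholds have an interpretation in terms of random walks. The average of $s_q^{-2}$ over $\Theta$ is proportional to the expected number of visits to the origin by a simple random walk on $\mathbb Z^D$, which is finite exactly when $D\ge3$. The average of $s_q^{-4}$ is proportional to the expected number of intersections of two independent walks, which is finite exactly when $D\ge5$.

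Covariates help if they interact with the instrument in the first stage. For $d=1$, a binary instrument and six covariate values give $D=5$, and hence the ordinary testing rate for almost every $g$. On the other hand, equally spaced contrasts give $s_q=0$ for some $q\ne0$, however many of them there are.

## 4.2 The null distribution

Mammen and Sperlich (2010) use the bootstrap because convergence to their normal limit is slow. In our setting there may be no normal limit, because a single frequency can carry a fixed share of the variance.

**Proposition 4.1.** *Fix a model that satisfies (A1)–(A4) and $H_0$, with $1\le D\le3$ and $\Theta$ badly approximable. For every $\epsilon>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\epsilon$, the law of $S_n$ given $\mathcal D$ has Kolmogorov distance at least $c$ from every normal law.*

# 5 Conclusions

Under (A1)–(A4), an instrument with finitely many values can give the same rates as direct observation of the additive components. For almost every first stage this takes three contrasts beyond the rank condition for estimation, and five for testing endogeneity. With fewer contrasts a loss is unavoidable, and (4) gives its order. A bootstrap test based on the norm of the estimated control function is rate optimal in all cases.

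We have not treated continuous covariates, weak instruments or adaptation to unknown $\beta$. The upper bounds are asymptotic, and we make no claim about performance in small samples.

# A Assumptions

Fix an integer $\beta>d/2$ and constants $L\ge3$, $R\ge4dL$ and $\kappa>0$. Let $B=[-R,R]^d$ and $B_1=30dL^2B$. Let $\mathcal G_L$ be the set of $g$ with $\max_{w,z}|g_{wz}|\le L$ and $|\Gamma^{-1}x|\le L|x|$ for all $x$.

(A1) The observations are i.i.d. from (1) and (2) with $g\in\mathcal G_L$. Each cell has probability at least $1/L$.

(A2) In each cell, $e$ has a density with $\kappa\,1\{t\in2B_1\}\le f_{wz}(t)\le L(1+|t|)^{-d-3}$.

(A3) Almost surely, $E[u^2\mid X,W,Z]\ge1/L$ and $E[u^4\mid X,W,Z]\le L$.

(A4) The functions $\lambda$ and $m(\cdot,z)$ have norm at most $L$ in the Sobolev space $H^\beta(2B_1)$.

The class $\mathcal M(g)$ consists of the models with first stage $g$ that satisfy (A1)–(A4). We suppose that the constants make it nonempty. For example, nondegenerate normal first-stage errors satisfy (A2) for suitable $L$ and $\kappa$. The densities need not be smooth.

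# B Proofs

Constants $c,C>0$ depend only on the fixed quantities above and on the fixed choices in the procedure. Constants $c_M,C_M$ may also depend on a number $M\ge1$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{(\nu)}$ is the $\ell_\nu$-norm of the singular values.

## B.1 Three lemmas

**Lemma B.1.** *Let $g\in\mathcal G_{2L}$, $Q=Q_\nu(g)$ and $\rho=Q^{-\beta}$.*

*(a) If $r_{wz}$ does not depend on $w$, then $\Lambda_\nu r=0$.*

*(b) Under (3) and (A4), $\|\Lambda_\nu r-\lambda+\varphi_0\|_{L_2(2B)}\le C\rho$ for a constant $\varphi_0$.*

*(c) $Q^{d/\nu}+\|\Lambda_\nu\|_{(\nu)}\le C\sqrt n\,\rho$.*

*Proof.* Since $|b_l|\le4L$, both $F$ and the support of $\chi$ lie in $B$. If $t\in2B$ and $\chi(t+\Gamma j)\ne0$, then $|j|\le6LR$. So (5) has a bounded number of terms, and each path has at most $6dLR$ steps. All arguments of $r$ in (5) and (6) have norm at most $3R+24dL^2R$ and lie in $B_1$. Thus $\|U\|+\|M_l\|\le C$. Moreover, $c\le\operatorname{vol}(F)\le C$, and a bounded number of lattice translates of $F$ cover $2B$.

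Part (a) holds because all $\Delta_lr$ vanish.

For (b), let $\varphi_q=\langle\varphi,\psi_q\rangle_F$. The product rule gives $\|\varphi\|_{H^\beta(2B)}\le C$, so $\sum_q|q|^{2\beta}|\varphi_q|^2\le C$. By (6), $\langle M_lr,\psi_q\rangle_F=\zeta_{ql}\varphi_q$. Therefore

$$\Lambda_\nu r-\lambda+\varphi_0=-(I-\Pi_Q)(\lambda-\varphi)-\sum_{|q|\ge Q}\varphi_q\psi_q .$$

Both terms have norm at most $CQ^{-\beta}$, by piecewise polynomial approximation and Parseval's identity.

For (c), the operator $\Pi_QU$ has bounded norm and rank at most $CQ^d$. The second term of (7) is the composition of three maps. The first sends $r$ to the sequence $s_q^{-1}\sum_l\bar\zeta_{ql}\langle M_lr,\psi_q\rangle_F$. It is bounded by the Cauchy–Schwarz and Bessel inequalities. The second is diagonal with entries $s_q^{-1}$, $0<|q|<Q$. The third is Fourier synthesis on $2B$, which is bounded. Hence

$$\|\Lambda_\nu\|_{(\nu)}\le C\{Q^{d/\nu}+V_\nu(Q-1)\}.$$

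If $Q=1$, this proves (c). If $Q\ge2$, then $s_q\le2\sqrt D$ gives $Q^{d/\nu}\le CV_\nu(Q-1)$, and (4) gives $V_\nu(Q-1)<2^\beta\sqrt n\,\rho$. ∎

**Lemma B.2.** *If $g,\hat g\in\mathcal G_{2L}$ and $|\hat g-g|\le Mn^{-1/2}$, then $\rho_\nu(\hat g)\le C_M\rho_\nu(g)$.*

*Proof.* Hats denote quantities computed from $\hat g$. We have $|\hat s_q-s_q|\le C_1M|q|n^{-1/2}$ for some $C_1\ge1$. Put $Q'=Q_\nu(g)-1$, $c_1=1/(2C_1M)$ and $Q''=\lfloor c_1Q'\rfloor$.

Suppose that $Q''\ge1$. For $0<|q|\le Q'$, (4) gives $s_q\ge1/V_\nu(Q')>Q'n^{-1/2}$. Hence $\hat s_q\ge s_q/2$ for $0<|q|\le Q''$, and

$$(Q'')^\beta\hat V_\nu(Q'')\le2c_1^\beta(Q')^\beta V_\nu(Q')<\sqrt n .$$

So $\hat Q_\nu\ge Q''+1$, which is also true if $Q''=0$. It follows that $\hat Q_\nu\ge\max(1,c_1Q')\ge c_1Q_\nu(g)/2$. ∎

Let $\mathcal P\subset\mathcal H$ be the space of piecewise polynomials used for $\hat r^s$. Let $T_s:\mathbb R^{I_s}\to\mathcal P$ be the least squares map, so that $\hat r^s=T_sY^s$ with $Y^s=(Y_i)_{i\in I_s}$. The space $\mathbb R^{I_s}$ carries the Euclidean norm. Write $f(i)=f_{W_iZ_i}(X_i)1\{X_i\in B_1\}$. By the choice of $h$,

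$$\delta_n:=\sqrt n\,h^\beta+(nh^d)^{-1/2}\to0.$$

**Lemma B.3.** *There is an event $\mathcal E$, determined by $\mathcal D$ and of probability tending to one uniformly, on which the following holds for $s=1,2$. Sums and maxima are over $i\in I_s$.*

*(a) For $f\in\mathcal P$, $cn\|f\|^2\le\sum f(i)^2\le Cn\|f\|^2$ and $\max f(i)^2\le C\delta_n^2\sum f(i)^2$.*

*(b) $T_s$ reproduces $\mathcal P$ and $\|T_s\|\le Cn^{-1/2}$. Every vector in the range of the adjoint of $T_s$ has the form $(a(i))$ with $a\in\mathcal P$.*

*(c) There is $\bar r\in\mathcal P$ with $\|r-\bar r\|\le Ch^\beta$ and $\sum\{r(i)-\bar r(i)\}^2\le C\delta_n^2$. Under $H_0$ it does not depend on $w$.*

*(d) $E[(\hat u_i-u_i)^4\mid\mathcal D]\le C\delta_n^4$ whenever $X_i\in B_1$.*

*Proof.* Fix a half, a cell and a cube $G$ of side $h$. An $L_2(G)$-orthonormal basis of the polynomials is bounded by $Ch^{-d/2}$. By (A1) and (A2), the expected Gram matrix of this basis at the observations has eigenvalues in $[cn,Cn]$. By Bernstein's inequality, an entry deviates from its mean by more than a fixed small multiple of $n$ with probability at most $2\exp(-cnh^d)$. A union bound gives an event $\mathcal E$ on which all the Gram matrices have eigenvalues of order $n$. In particular, each cube contains at most $Cnh^d$ observations. Part (a) follows, using $\sup_Gf^2\le Ch^{-d}\int_Gf^2$ for polynomials $f$ of degree less than $\beta$.

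Least squares is an orthogonal projection in $\mathbb R^{I_s}$, so (a) gives the first two claims of (b). Given $v\in\mathcal H$, choose $a\in\mathcal P$ with $\sum a(i)f(i)=\langle v,f\rangle$ for all $f\in\mathcal P$. The normal equations give $\langle v,T_sy\rangle=\sum a(i)y_i$, which is the last claim.

For (c) we use the Bramble–Hilbert bound (Brenner and Scott, 2008, Chapter 4). If $\beta>d/2$, each $f\in H^\beta(G)$ is within $Ch^{\beta-d/2}|f|_{H^\beta(G)}$ of a polynomial of degree less than $\beta$, uniformly on $G$. Here $|f|_{H^\beta(G)}$ is the seminorm of order $\beta$. Square and sum over the cubes. Under $H_0$ the same polynomial can be used for all $w$.

For (d), let $H$ be the hat matrix of the observations in $B_1$. Then $\hat u-u=(I-H)(r(i)-\bar r(i))_i-Hu$. The first term has Euclidean norm at most $C\delta_n$. By (a), $\sum_jH_{ij}^2=H_{ii}\le C\delta_n^2$. So (A3) bounds the fourth moment of $(Hu)_i$ by $C\delta_n^4$. ∎

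Let $\mathcal E_M=\mathcal E\cap\{|\hat g-g|\le Mn^{-1/2}\}$. By (A2), $e$ has bounded second moments, so $P(\mathcal E_M)\ge1-CM^{-2}-o(1)$. For large $n$ we have $\hat g\in\mathcal G_{2L}$ on $\mathcal E_M$.

Define $\tilde r$ by (3) with $\hat g$ in place of $g$. On $\mathcal E_M$ we have $\|\tilde r-r\|\le CMn^{-1/2}$, because $\lambda\in H^1(2B_1)$. Lemma B.3 gives $\|E[\hat r^s\mid\mathcal D]-r\|\le Cn^{-1/2}$. Now apply Lemma B.1 to $\hat g$ and $\tilde r$, and write $\hat\rho_\nu=\rho_\nu(\hat g)$. On $\mathcal E_M$,

$$\hat\Lambda_\nu\hat r^s=\lambda-\varphi_0+v^s+\hat\Lambda_\nu T_su^s,\qquad\|v^s\|\le C_M\hat\rho_\nu,\qquad\|\hat\Lambda_\nu T_s\|_{(\nu)}\le C\hat\rho_\nu,\tag{9}$$

where $\varphi_0$ and $v^s$ are determined by $\mathcal D$, and $\varphi_0$ does not depend on $s$.

## B.2 Proof of Theorem 2.1

*Upper bound.* Condition on a design in $\mathcal E_M$ and take $\nu=2$. The noise term in (9) has expected squared norm at most $C\hat\rho_2^2$. So $\hat\lambda-\lambda+\varphi_0$ has expected squared norm at most $C_M\hat\rho_2^2$ on $2B$. Also

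$$E\big[\|\Pi_{\hat Q_2}\hat r_{0z}-\tilde r_{0z}\|_{L_2(2B)}^2\mid\mathcal D\big]\le C_M\big(\hat Q_2^{-2\beta}+\hat Q_2^d/n\big)\le C_M\hat\rho_2^2$$

by Lemma B.1(c). Since $m(x,z)=\tilde r_{0z}(x)-\lambda(x-\hat g_{0z})$, the same bound holds for $\hat m-m-\varphi_0$ on $B$. Choose $M$ large, and use Lemma B.2 and Markov's inequality.

*The alternatives.* We give one construction for both values of $\nu$. Fix $g$ and an admissible law of $(W,Z,e)$, and let $u$ be an independent standard normal variable. Let $Q=Q_\nu(g)$ and $\rho=Q^{-\beta}$. Let $\mathcal N$ contain one point from each pair $\pm q$ with $0<|q|\le Q$. For $\omega\in\{-1,1\}^{\mathcal N}$ put

$$\lambda_\omega=\sum_{q\in\mathcal N}\omega_qa_q\operatorname{Re}\psi_q,\qquad m_\omega(x,z)=-\lambda_\omega(x-g_{0z}).\tag{10}$$

Let $\delta>0$ be small. If $s_q=0$ for some $q\in\mathcal N$, take $a_q=\delta\rho$ for one such $q$ and set the other amplitudes to zero. Otherwise take

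$$a_q^2=2\delta^2\rho^2s_q^{-\nu}/V_\nu(Q)^\nu.$$

In both cases $\sum a_q^2=\delta^2\rho^2$. Since $V_\nu(Q)\ge\sqrt n\,\rho$, we have

$$\max_qa_q^2s_q^2\le2\delta^2/n\quad(\nu=2),\qquad\qquad\sum_qa_q^4s_q^4\le2\delta^4/n^2\quad(\nu=4).\tag{11}$$

The Sobolev norms in (A4) are at most $CQ^\beta\delta\rho=C\delta$. So these models belong to $\mathcal M(g)$ for small $\delta$. Their mean response is $\sum_q\omega_qa_qf_q$, where

$$f_q=\operatorname{Re}\{\psi_q(e)-\psi_q(e+g_{WZ}-g_{0Z})\},\qquad|f_q|\le s_q.$$

*Lower bound.* Take $\nu=2$. By (11), two sign vectors that differ in one place give sample laws with Kullback–Leibler divergence at most $2na_q^2s_q^2\le4\delta^2$. Let $\omega$ be uniformly distributed. For small $\delta$, Pinsker's inequality shows that any estimator $\tilde\omega$ gets each sign wrong with probability at least $1/3$.

The sum $\sum a_q^21\{\tilde\omega_q\ne\omega_q\}$ therefore has mean at least $\delta^2\rho^2/3$, and it never exceeds $\delta^2\rho^2$. So it is at least $\delta^2\rho^2/6$ with probability at least $1/5$. Both $F$ and $F+g_{01}$ lie in $B$. By orthogonality on these cells, $\|\lambda_{\tilde\omega}-\lambda_\omega\|_\circ^2$ and $\|m_{\tilde\omega}-m_\omega\|_\circ^2$ are at least $c$ times this sum.

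Given $\tilde m$, let $m_{\tilde\omega}$ be a closest member of the family. Then $\|m_{\tilde\omega}-m_\omega\|_\circ\le2\|\tilde m-m_\omega\|_\circ$, and (ii) follows. The argument for $\lambda$ is the same. ∎

## B.3 Proof of Theorem 3.1

Condition on a design in $\mathcal E$, so that $A$ is fixed. Put $S(y^1,y^2)=\langle AT_1y^1,AT_2y^2\rangle$ and $\sigma_i^2=E[u_i^2\mid\mathcal D]$. Let $\gamma_i\sim N(0,\sigma_i^2)$ be independent of each other, of the errors and of the multipliers. We compare both $S_n$ and $S_n^*$ with $S(\gamma^1,\gamma^2)$.

Fix one argument of $S$. By Lemma B.3(b), the resulting linear form in the other argument is $\sum a(i)y_i$ with $a\in\mathcal P$. If $a=0$, it vanishes for every input. Otherwise rescale it so that $\sum a(i)^2\sigma_i^2=1$. Then $\sum a(i)^2\le L$ and $\max|a(i)|\le C\delta_n$, and the Gaussian input gives a standard normal variable.

Under $H_0$, Lemma B.1(a) gives $A\bar r=0$, so $\sum a(i)\bar r(i)=0$. Hence

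$$\sum a(i)Y_i=\sum a(i)u_i+\sum a(i)\{r(i)-\bar r(i)\}.$$

The last sum is at most $C\delta_n$ in absolute value, by Lemma B.3(c). By the Berry–Esseen theorem, the law of $\sum a(i)Y_i$ is within $C\delta_n$ of $N(0,1)$ in Kolmogorov distance.

The same theorem bounds the distance between $N(0,1)$ and the bootstrap law of $\sum a(i)\hat u_i\eta_i$ by

$$C\Big|\sum a(i)^2\hat u_i^2-1\Big|+C\sum|a(i)|^3|\hat u_i|^3.$$

This bound has expectation at most $C\delta_n$. Indeed, Lemma B.3(d) gives $E|\hat u_i^2-u_i^2|\le C\delta_n$ and $E|\hat u_i|^3\le C$. Also, $\sum a(i)^2u_i^2$ has mean one and variance at most $C\delta_n^2$.

These bounds do not depend on the fixed argument. Given $\mathcal D$, the two halves are independent, including their residuals and multipliers. We may therefore replace the first input by $\gamma^1$, conditioning on the second, and then replace the second by $\gamma^2$, conditioning on $\gamma^1$. Let $F_0$ be the distribution function of $S(\gamma^1,\gamma^2)$. We obtain

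$$\sup_t|P(S_n\le t\mid\mathcal D)-F_0(t)|+E\Big[\sup_t|P^*(S_n^*\le t)-F_0(t)|\ \Big|\ \mathcal D\Big]\le C\delta_n.\tag{12}$$

This proves the first claim. Outside an event of conditional probability at most $C\sqrt{\delta_n}$, it also gives $c_\alpha^*\ge F_0^{-1}(1-\alpha-\sqrt{\delta_n})$. So the conditional rejection probability is at most $\alpha+C\sqrt{\delta_n}$. ∎

## B.4 Proof of Theorem 3.2

*Part (i).* Write $\rho=\rho_4(g)$ and $\ell=\|\lambda\|_\circ$, and condition on a design in $\mathcal E_M$. By (9) and Lemma B.2, $\|AT_s\|\le\|AT_s\|_{(4)}\le C_M\rho$. By Hölder's inequality for singular value norms, the matrix $(t_{ij})$ of the bilinear form $S$ satisfies

$$\sum t_{ij}^2\le\|AT_1\|_{(4)}^2\|AT_2\|_{(4)}^2\le C_M\rho^4.$$

Expand $S_n$ by (9) into a constant, two linear terms and the bilinear term $\sum t_{ij}u_iu_j$. This gives

$$E[S_n\mid\mathcal D]\ge\ell^2-C_M(\rho\ell+\rho^2),\qquad\operatorname{Var}(S_n\mid\mathcal D)\le C_M(\rho^2\ell^2+\rho^4).$$

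Lemma B.3(d) does not require $H_0$. So, by the independence of the halves,

$$E\big[E^*(S_n^*)^2\mid\mathcal D\big]=\sum t_{ij}^2E[\hat u_i^2\mid\mathcal D]\,E[\hat u_j^2\mid\mathcal D]\le C_M\rho^4.$$

Moreover, $c_\alpha^*\le\{E^*(S_n^*)^2/\alpha\}^{1/2}$. Once $\ell/\rho$ is large, Chebyshev's and Markov's inequalities give

$$P(S_n\le\ell^2/2\mid\mathcal D)+P(c_\alpha^*>\ell^2/2\mid\mathcal D)\le C_M\alpha^{-1}\rho^2/\ell^2 .$$

Choose first $M$ and then the lower bound on $\ell/\rho$ large enough.

*Part (ii).* Use (10) with $\nu=4$, and compare it with $m=\lambda=0$. Each alternative has $\|\lambda_\omega\|_\circ\ge c\delta\rho$. Give $\omega$ the uniform distribution. Conditionally on $\mathcal D$, the likelihood ratio of the mixture has second moment $E_{\omega,\omega'}\exp(\omega^TG\omega')$ under the null. Here $\omega'$ is an independent copy of $\omega$,

$$G_{qq'}=a_qa_{q'}\sum_{i=1}^nf_{q,i}f_{q',i},$$

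and $f_{q,i}$ is $f_q$ evaluated at observation $i$.

Since $\cosh x\le\exp(x^2/2)$, replacing first $\omega$ and then $\omega'$ by standard normal vectors can only increase this moment. If $\|G\|_{(2)}\le1/2$, it is therefore at most

$$\det(I-G^2)^{-1/2}\le\exp\|G\|_{(2)}^2.$$

Consequently, the conditional total variation distance is always at most $C\|G\|_{(2)}$.

By (A2), the density of $e$ modulo $\Gamma\mathbb Z^d$ is bounded in each cell. Parseval's identity on $F$ then gives $E(\sum x_qf_q)^2\le C\sum x_q^2s_q^2$ for all real $x_q$. Thus $0\le EG\le Cn\operatorname{diag}(a_q^2s_q^2)$ in the positive semidefinite order. As $G$ is a sum of $n$ independent matrices of rank at most one,

$$E\|G\|_{(2)}^2\le\|EG\|_{(2)}^2+n\Big(\sum a_q^2s_q^2\Big)^2\le(Cn^2+n\,\#\mathcal N)\sum a_q^4s_q^4 .$$

Lemma B.1(c) gives $Q^{\beta+d/4}\le C\sqrt n$, so $\#\mathcal N\le Cn$. By (11), $E\|G\|_{(2)}^2\le C\delta^4$. The design has the same law in all these models. Hence the total variation distance between the null and the mixture is at most $C\delta^2$, which is less than $\epsilon$ for small $\delta$. ∎

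## B.5 Proof of Theorem 4.1

Let $v(Q)$ equal $Q^{d/D}$, $(Q^d\log2Q)^{1/\nu}$ or $Q^{d/\nu}$ according as $D<\nu$, $D=\nu$ or $D>\nu$. For $Q^*=\lceil(\rho_\nu^*)^{-1/\beta}\rceil$ we have $(Q^*)^\beta v(Q^*)\asymp\sqrt n$. Since $V_\nu$ is nondecreasing, (4) yields two implications:

$$V_\nu(Q^*)\ge c\,v(Q^*)\ \Rightarrow\ \rho_\nu\ge c'\rho_\nu^*,\qquad V_\nu(Q^*)\le Tv(Q^*),\ T\ge1\ \Rightarrow\ \rho_\nu\le CT\rho_\nu^* .$$

It remains to compare $V_\nu$ with $v$. Let $N(t)=\#\{q:0<|q|\le Q,\ s_q\le t\}$. We use

$$s_q\asymp\operatorname{dist}(\Theta^Tq,\mathbb Z^D),\qquad V_\nu(Q)^\nu=\nu\int_0^\infty N(t)t^{-\nu-1}dt.\tag{13}$$

*(i)* For $t\le1$, divide the torus $\mathbb R^D/\mathbb Z^D$ into at most $Ct^{-D}$ cubes of Euclidean diameter at most $t/(2\pi)$. One of them contains $\Theta^Tq$ for at least $cQ^dt^D$ values $q\in\{0,\dots,Q\}^d$. Subtracting one of these values from the others gives

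$$N(t)\ge cQ^dt^D-1.\tag{14}$$

Integrate (13) over $CQ^{-d/D}\le t\le1$. This gives $V_\nu(Q)\ge cv(Q)$ for large $Q$. For bounded $Q$ use $s_q\le2\sqrt D$.

*(ii)* Let $\Theta$ be uniform on $[0,1]^{d\times D}$. For $q\ne0$, the point $\Theta^Tq$ is uniform on the torus. Put $t_0=(TQ^d)^{-1/D}$. A union bound gives $P(N(t_0)>0)\le C/T$. Furthermore,

$$E\sum_{0<|q|\le Q}s_q^{-\nu}1\{s_q>t_0\}\le CQ^d\Big(1+\int_{t_0}^1t^{D-\nu-1}dt\Big)\le CT^{\nu-1}v(Q)^\nu .$$

Markov's inequality now gives

$$P\big(V_\nu(Q)>Tv(Q)\big)\le C/T,\tag{15}$$

which proves (ii).

*(iii)* The points $\Theta^Tq$, $|q|\le Q$, are separated by $c_\Theta Q^{-d/D}$ on the torus. So $N(t)=0$ below a multiple of $Q^{-d/D}$. For larger $t$, a volume comparison gives $N(t)\le C_\Theta Q^d\min(1,t^D)$. Insert these bounds into (13).

*(iv)* Apply (15) with $Q=2^j$ and $T=j^2$. The Borel–Cantelli lemma and monotonicity give $V_\nu(Q)\le C_\Theta(\log2Q)^2v(Q)$ for almost every $\Theta$. This proves the first claim.

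Now let $D>\nu$ and $t_1=Q^{-1/(2D+1)}$. The expectation of

$$Q^{-d}\sum_{0<|q|\le Q}s_q^{-\nu}1\{s_q<t_1\}$$

is at most $Ct_1^{D-\nu}$. This is summable along $Q=2^j$. So along that sequence the terms with $s_q<t_1$ contribute $O(Q^d)$ to $V_\nu(Q)^\nu$, for almost every $\Theta$.

For the remaining terms, the Borel–Cantelli lemma shows that, for almost every $\Theta$,

$$\operatorname{dist}((\Theta p)_1,\mathbb Z)\ge c_\Theta|p|^{-D-1}\qquad\text{for all }p\in\mathbb Z^D\setminus\{0\}.$$

For $t\le1$, bound the indicator of $\{s_q\le t\}$ by a multiple of a product of Fejér kernels of order $\lceil1/t\rceil$, evaluated at $\Theta^Tq$. The Fourier coefficients of this majorant are $O(t^D)$ and vanish for $|p|>2/t$. Summing the geometric series in the first coordinate of $q$ gives

$$N(t)\le Ct^D\Big(Q^d+Q^{d-1}\sum_{0<|p|\le2/t}\frac1{\operatorname{dist}((\Theta p)_1,\mathbb Z)}\Big)\le C_\Theta Q^dt^D\big(1+Q^{-1}t^{-2D-1}\big).$$

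Thus $N(t)\le C_\Theta Q^d\min(1,t^D)$ for $t\ge t_1$. Integrating as in (13) bounds the remaining terms by $C_\Theta Q^d$. Monotonicity extends the resulting bound $V_\nu(Q)\le C_\Theta Q^{d/\nu}$ from powers of two to all $Q$. ∎

## B.6 Proof of Proposition 4.1

Condition on a design in $\mathcal E_M$, and write $\hat Q=\hat Q_4$ and $\hat\rho=\hat Q^{-\beta}$. Lemma B.2 and Theorem 4.1(iii) give $\hat Q^{2\beta+2d/D}\ge c_Mn$, where constants may now depend on $\Theta$.

By (12) it suffices to consider $S(\gamma^1,\gamma^2)$. By a singular value decomposition, it has the law of $\sum_j\mu_jN_jN_j'$, where all $N_j,N_j'$ are independent standard normal variables and $\mu_1\ge\mu_2\ge\dots\ge0$. By (9), $\sum\mu_j^2\le C\hat\rho^4$. We show that $\mu_1\ge c_M\hat\rho^2$.

By (14) applied to $\hat\Theta$, there is $q$ with $0<|q|<\hat Q$ and $\hat s_q\le C\hat Q^{-d/D}$. Let $\lambda^\dagger=\operatorname{Re}\hat\psi_q$ and

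$$r^\dagger_{wz}=\lambda^\dagger(\cdot-\hat g_{wz})-\lambda^\dagger(\cdot-\hat g_{0z}).$$

Then $\|r^\dagger\|\le C\hat s_q$ and $\hat\Lambda_4r^\dagger=\lambda^\dagger$, so $\|Ar^\dagger\|\ge c$. Let $f$ be the orthogonal projection of $r^\dagger$ onto $\mathcal P$. Lemma B.1(c) gives

$$\|A(r^\dagger-f)\|\le C\sqrt n\,\hat\rho\,(h\hat Q)^\beta=C\sqrt n\,h^\beta\to0.$$

Evaluate $S$ at the vectors $(f(i))_{i\in I_s}$, $s=1,2$. By Lemma B.3 and (A3),

$$\mu_1\ge\frac{c\|Af\|^2}{n\|f\|^2}\ge\frac{c\,\hat Q^{2d/D}}n\ge c_M\hat\rho^2 .$$

After standardization, the fourth cumulant is $6\sum\mu_j^4/(\sum\mu_j^2)^2\ge c_M$, and the eighth moment is bounded. Suppose that a sequence of such laws approached the normal family in Kolmogorov distance. A subsequence would then converge to a normal law together with its first four moments, which contradicts the cumulant bound. Choosing $M$ large completes the proof. ∎
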